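# On the Depth of Transformers for Filtering HMMs: A Krohn–Rhodes Theorem for Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers of logarithmic depth can track the belief state of a Hidden Markov Model (HMM), and some HMMs need more than constant depth because they encode automata. This paper shows that automata are the only obstruction. A product of $T$ nonnegative $n\times n$ matrices can be computed, with relative error $1/\mathrm{poly}(T)$ in every entry, by $O(n)$ layers of threshold gates together with $n$ rounds of composing permutations. No mixing, positivity or observability is assumed, and the guarantee holds on every input. As a consequence, we attach a finite monoid to the zero pattern of each transition matrix. If the monoid is solvable, constant-depth Transformers compute the belief state for every emission model. Otherwise they fail for some emission model, unless $\mathrm{TC}^0=\mathrm{NC}^1$. In particular, all HMMs with at most five hidden states admit constant depth, and this fails at six states under the same assumption.

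## 1 Introduction

A recurrent network updates the belief state of an HMM one observation at a time. A Transformer has to obtain the same vector in a few parallel steps. Hu, Liu and Jin (2024) asked how many layers this takes for sequences of length $T$. They constructed Transformers of depth $O(\log T)$ for deterministic HMMs and for HMMs whose probabilities are bounded away from zero. They also noted that constant depth cannot suffice for all HMMs unless $\mathrm{TC}^0=\mathrm{NC}^1$, since HMMs include automata.

For automata, the source of depth is understood. The Krohn–Rhodes theorem decomposes an automaton into resets and permutations, and constant depth suffices when the permutation groups are solvable (Barrington and Thérien, 1988; Liu et al., 2023). This theory does not apply to HMMs, whose belief updates generate an infinite semigroup. Nor can small probabilities be discarded, because a later observation may turn an exponentially unlikely state into a certainty. Three questions arise.

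1. Does uncertainty create obstacles to parallel computation beyond those present in automata?
2. Which hidden chains can be filtered at a depth independent of $T$?
3. How many hidden states does a hard instance need?

We answer them for Transformers of polynomial width and logarithmic precision, with accuracy required on every possible observation sequence.

1. **Uncertainty creates no new obstacle.** Multiplying nonnegative matrices reduces in constant depth to composing permutations of at most $n$ points (Theorem 4.1). The reduction also identifies which permutations can occur.
2. **The answer depends only on the zero pattern of the transition matrix** (Theorem 4.2). That pattern determines a finite monoid.
   - If the monoid is solvable, constant depth suffices for all emissions. This includes birth–death chains with self-loops, of any size.
   - If it is not, filtering is $\mathrm{NC}^1$-hard for some emissions. This includes the lazy random walk on a large grid.
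3. **Hardness begins at six hidden states** (Corollary 4.3). Five-state automata can be hard, but five-state HMMs cannot.

### 1.1 Related work

Liu et al. (2023) used the Krohn–Rhodes theorem (1965) to build constant-depth Transformers for solvable automata. The underlying circuit classification is due to Barrington (1989) and Barrington and Thérien (1988). For weighted automata, Rizvi-Martel et al. (2024) gave logarithmic-depth constructions. Exact products of fixed-size integer matrices have bounded fan-in depth $O(\log T\log^*T)$ (Jung, 1985). Merrill et al. (2026) applied this to linear recurrent networks, and placed permutation-diagonal recurrences in $\mathrm{NC}^1$ by treating the two factors separately. Theorem 4.1 achieves an approximate separation of this kind for all nonnegative matrices.

Ablayev, Moore and Pollett (2002) simulated bounded-width stochastic branching programs by wider deterministic ones, under an isolation assumption and without conditioning. For positive transition matrices, a short window determines the filter by Birkhoff's contraction theorem (Birkhoff, 1957; Atar and Zeitouni, 1997). We use that argument as one ingredient.

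Our induction resembles the bounded-height factorizations of Simon (1990) for finite semigroups. The closest precedent for its rank-reduction step is in max-plus algebra, where a large power of a tropically singular matrix factors through a smaller dimension (Izhakian and Merlet, 2018; see also Merlet, 2010). Lemma A.4 is an approximate statement of this type for products of different matrices. We also use the classical tools of loop erasure, path switching (Karlin and McGregor, 1959) and fixing random bits (Adleman, 1978).

## 2 Preliminaries

### 2.1 Sequential Models

An HMM has states $[n]$, an initial state $S_0$, a transition matrix $P(i,j)=\Pr(s_{t+1}=j\mid s_t=i)$, and emission probabilities $O(o\mid s)$ over $m$ observations. Let $A_o=P\,\mathrm{diag}(O(o\mid\cdot))$. With row vectors, the belief state is

$$\mathbf b_t=\frac{e_{S_0}A_{o_1}\cdots A_{o_t}}{\|e_{S_0}A_{o_1}\cdots A_{o_t}\|_1}.$$

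The next-observation distribution is a linear function of $\mathbf b_t$.

Parameters may depend on $T$, as they do in the `CyclicHMM-HARD` model of Hu et al. We call an HMM *$\kappa$-bounded* if $m\le T^\kappa$ and its positive probabilities are at least $2^{-T^\kappa}$. Every fixed HMM is $1$-bounded for large $T$.

### 2.2 Neural Network Models

We use the Transformer from the theoretical constructions of Hu et al. It has causal softmax attention, two-layer GeLU feed-forward blocks, residual connections and a linear readout. Positional encodings and weights may depend on $T$. A family of Transformers is *efficient* if it has width $\mathrm{poly}(T)$ and precision $O(\log T)$. It *filters with error $\varepsilon$* if its output at each position $t\le T$ is within $\varepsilon$ of $\mathbf b_t$ in $\ell_\infty$ whenever $o_1,\dots,o_t$ has positive probability.

All circuit classes are nonuniform. $\mathrm{TC}^0$ consists of constant-depth, polynomial-size threshold circuits. A finite monoid is *solvable* if every group contained in it is solvable. We use the following known facts.

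- Counting, comparison and iterated addition are in $\mathrm{TC}^0$ (Chandra, Stockmeyer and Vishkin, 1984).
- Iterated multiplication in a solvable finite monoid is in $\mathrm{TC}^0$ (Barrington and Thérien, 1988). In a non-solvable finite group it is $\mathrm{NC}^1$-complete under constant-depth reductions (Barrington, 1989).
- Efficient constant-depth Transformers can be simulated in $\mathrm{TC}^0$ (Merrill and Sabharwal, 2023).

A *float* is either $0$ or $2^x$, where $x$ is a fixed-point number of $O(\log T)$ bits. Matrix inequalities are entrywise. We write $X[R,R']$ for the submatrix with rows $R$ and columns $R'$.

## 3 Model

### 3.1 Dominant Matchings

Let $X$ be a square nonnegative matrix. A bijection $\sigma$ from its rows to its columns has weight $\mathrm{wt}_\sigma(X)=\prod_iX(i,\sigma(i))$. Let $\mathrm{top}(X)$ and $\mathrm{sec}(X)$ be the largest and second largest weights, counted with multiplicity. For a $1\times1$ matrix, set $\mathrm{sec}(X)=0$.

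- A bijection $\sigma$ is *$\theta$-dominant* if $\mathrm{wt}_\sigma(X)>0$ and every other bijection has weight at most $\theta\,\mathrm{wt}_\sigma(X)$.
- The matrix $X$ is *$\theta$-tied* if $\mathrm{sec}(X)\ge\theta\,\mathrm{top}(X)$. This includes the case $\mathrm{top}(X)=0$.

### 3.2 The Matching Monoid of a Chain

A bijection $\sigma:R\to R'$ between subsets of $[n]$ is a *unique matching* of $P$ if it is the only bijection of positive weight in $P[R,R']$. These are the uniquely restricted matchings of Golumbic, Hirst and Lewenstein (2001).

Let $\mathcal M(P)$ be the monoid they generate under composition of partial maps. It is finite and can be computed from the zero pattern of $P$. Each group in it consists of permutations of one subset of $[n]$.

**`BirthDeath`.** Let $P(i,j)>0$ exactly when $|i-j|\le1$. Two crossing edges can be replaced by two self-loops, so every unique matching is increasing. All groups in $\mathcal M(P)$ are therefore trivial. The filter can still have unbounded memory, since the observations may exclude a middle state at every step.

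**`Grid`.** Let $P$ be the lazy random walk on a sufficiently large square grid. Five walkers can be rearranged arbitrarily while staying far apart. Each step is then a unique matching, so $\mathcal M(P)$ contains $S_5$.

**`Ring6`.** The states are $\mathbb Z_6$. Each $i\ne0$ moves to $i+1$, and $0$ moves uniformly to $0$, $1$ or $5$. Only one row offers a choice, so every matching of positive weight is unique.

Let $\alpha$ have domain $\mathbb Z_6\setminus\{5\}$ and send $0$ to $0$. Let $\beta$ have domain $\mathbb Z_6\setminus\{4\}$ and send $0$ to $5$. Both shift the other points by one. On $\mathbb Z_6\setminus\{1\}$:

- four shifts followed by $\alpha$ give the cycle $(0\,5\,4\,3\,2)$;
- three shifts followed by $\beta$ give $(0\,4\,2)(3\,5)$, whose cube is a transposition.

A 5-cycle and a transposition generate $S_5$, so $\mathcal M(P)$ is not solvable.

## 4 The Expressive Power of Constant-Depth Transformers

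### 4.1 Nonnegative Matrix Products

A *composition gate of rank $r$* receives a chain of bijections $R_a\to R_{a+1}\to\dots\to R_b$ between $r$-element subsets of $[n]$ and returns their composite. After ordering each subset, this is iterated multiplication in $S_r$.

**Theorem 4.1.** *Fix $n$, $\kappa\ge1$ and $\eta\in(0,1)$. There are circuits of size $\mathrm{poly}(T)$ and depth $O(n)$ that take nonnegative $n\times n$ float matrices $A_1,\dots,A_T$ and output every entry of every prefix product within a factor $\exp(\pm T^{-\kappa})$.*

*The circuits consist of threshold gates and one round of composition gates of each rank $r=n,\dots,1$. Each bijection $R\to R'$ given to a composition gate is $\eta$-dominant in $(A_{s+1}\cdots A_t)[R,R']$ for some $s<t$. In the round of rank $n$, one has $t=s+1$.*

*Proof Sketch.* We maintain a partition of the sequence into blocks. The product over each block is within a constant factor of a matrix that factors through $r$ states. Initially $r=n$.

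Dominant matchings between neighboring blocks form $r$ strands, which the composition gates track. Products along one strand forget their past and can be computed in parallel. On an interval where cycles between strands have small total weight, paths switch strands only $O(\log T)$ times, up to negligible error. Importance sampling then gives the product.

Every other interval contains a tie. A bounded number of ties allows one of the $r$ states to be removed at the cost of another constant factor, which gives a partition with $r-1$ in place of $r$. These constant-factor approximations only guide the computation. The block products themselves are always computed to full accuracy. Appendix B.1 has the proof. ∎

Composition gates are in $\mathrm{NC}^1$. Thus filtering any HMM reduces in constant depth to simulating a deterministic five-state automaton.

### 4.2 Transformers

**Theorem 4.2.** *Fix a transition matrix $P$.*

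1. *If $\mathcal M(P)$ is solvable, there is a constant $L$ with the following property. For every $\kappa$, every $\kappa$-bounded HMM with transition matrix $P$ is filtered with error $T^{-\kappa}$ by efficient $L$-layer Transformers.*
2. *If $\mathcal M(P)$ is not solvable and $\mathrm{TC}^0\ne\mathrm{NC}^1$, there are an initial state and emission matrices $O_T$ for which no efficient constant-depth Transformers filter with error $1/3$. The observation alphabet is fixed, and the positive entries of $O_T$ are at least $1/\mathrm{poly}(T)$.*

*Proof Sketch.* If a family of hidden paths ever collides or uses a non-unique matching, it can be reconnected into a competing family with the same emission likelihood. Hence sufficiently dominant bijections belong to $\mathcal M(P)$, and Theorem 4.1 applies. Conversely, suitable emissions turn a unique matching into an almost exact permutation. Appendix B.2 has the proof. ∎

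**Corollary 4.3.** *There is an absolute constant $L$ such that every $\kappa$-bounded HMM with at most five states is filtered with error $T^{-\kappa}$ by efficient $L$-layer Transformers. The transition matrix may depend on $T$. The statement is false for six states unless $\mathrm{TC}^0=\mathrm{NC}^1$.*

*Products of arbitrary nonnegative $4\times4$ float matrices can be approximated entrywise, to relative error $T^{-\kappa}$, in $\mathrm{TC}^0$.*

**Remark 4.4 (Other inference tasks).** Because the error is relative, the upper bounds also give log-likelihoods and smoothing probabilities. Raising all entries to the power $T^{\kappa+2}$ and taking the corresponding root of the result approximates the heaviest path. So Theorem 4.1 and the upper bounds of Corollary 4.3 also cover Viterbi scores.

**Remark 4.5 (Approximation and nonnegativity are both needed).** The matrices $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ generate the non-solvable group $\mathrm{SL}_2(\mathbb F_5)$ modulo $5$. Exact nonnegative products are therefore $\mathrm{NC}^1$-hard in dimension two. With signed entries, as in the `MatMul` task of Hu et al., constant accuracy is already hard in dimension three, because $A_5\subset\mathrm{SO}(3)$.

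## 5 Conclusion and Discussion

The sequential part of Bayesian filtering is the composition of permutations. Weighting, conditioning and normalization cost only constant additional depth. This extends the algebraic classification of automata to hidden chains and places the onset of hardness at six states.

The results concern representation and make no claim about training. The width is a polynomial of large degree, and the construction fixes random bits nonuniformly. The lower bound is for worst-case sequences, with emissions that depend on $T$. For one fixed emission matrix, Theorem 4.1 gives a sufficient condition for constant depth, but we do not have a matching necessary condition.

## References

- F. Ablayev, C. Moore and C. Pollett. Quantum and stochastic branching programs of bounded width. *ICALP*, 2002.
- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
- R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*, 1997.
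- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- D. Barrington and D. Thérien. Finite monoids and the fine structure of NC¹. *JACM*, 1988.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- A. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.
- M. Golumbic, T. Hirst and M. Lewenstein. Uniquely restricted matchings. *Algorithmica*, 2001.
- J. Hu, Q. Liu and C. Jin. On limitation of Transformer for learning HMMs. arXiv:2406.04089, 2024.
- Z. Izhakian and G. Merlet. Semigroup identities of tropical matrices through matrix ranks. Preprint, 2018.
- H. Jung. Depth efficient transformations of arithmetic into Boolean circuits. *FCT*, 1985.
- S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 1959.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Trans. AMS*, 1965.
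- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
- G. Merlet. Semigroup of matrices acting on the max-plus projective space. *Linear Algebra Appl.*, 2010.
- W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. Why are linear RNNs more parallelizable? *ICML*, 2026. arXiv:2603.03612.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: limitations of log-precision Transformers. *TACL*, 2023.
- M. Rizvi-Martel, M. Lizaire, C. Lacroce and G. Rabusseau. Simulating weighted automata over sequences and trees with Transformers. *AISTATS*, 2024.
- I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 1990.

## A Technical Lemmas

Constants and polynomial degrees may depend on $n$, $\kappa$, $\eta$ and the input float format. The depth added by each operation below is an absolute constant. We assume that $T$ is large, since bounded $T$ is handled by a table.

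### A.1 Arithmetic with Relative Error

A nonnegative function of the input is *available* at depth $D$ if, for every constant $\kappa'$, a polynomial-size circuit of depth $D$ computes it as a float within a factor $\exp(\pm T^{-\kappa'})$. In particular, zeros are detected exactly.

Discrete data, such as times, subsets and labels, are computed once and shared by the circuits for all $\kappa'$. Numerical quantities are then defined exactly in terms of the input and these data.

**Lemma A.1.** *The following operations preserve availability and add constant depth:*

- *sums and products of polynomially many quantities;*
- *division by a positive quantity;*
- *selection by a computed index;*
- *products of $O(\log T)$ matrices of dimension at most $n$.*

*Proof.* Every function of $O(\log T)$ bits has a polynomial-size lookup circuit of constant depth. Products and quotients are additions of logarithms, and selection is a multiplexer.

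For a sum, divide all terms by the largest. Convert the quotients to fixed point by lookup, add them, and convert back. The scaled sum is at least one, so its absolute error bounds its relative error.

An entry of a product of $O(\log T)$ matrices is a sum over $n^{O(\log T)}$ paths. Each operation multiplies errors in the logarithm by at most $\mathrm{poly}(T)$, which is absorbed by requesting more accurate arguments. ∎

### A.2 Products of Nearly Rank-One Matrices

**Lemma A.2.** *Let $M_k(i,j)=u_k(i)\psi_k(i,j)v_k(j)$ for $k\le N\le T$, where $u_k,v_k\ge0$ and $1\le\psi_k\le C$ for a constant $C$. If all $u_k,v_k,\psi_k$ are available, then $M_1\cdots M_N$ is available at constant additional depth.*

*Proof.* Let $D_k$ be diagonal with entries $v_k(s)u_{k+1}(s)$. If some $D_k$ is zero, so is the product. Otherwise its $(i,j)$ entry is $u_1(i)f_N(j)v_N(j)$, where

$$f_1=\psi_1(i,\cdot),\qquad f_{k+1}=f_kD_k\psi_{k+1}.$$

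These vectors are strictly positive. With $p_k=f_k/\|f_k\|_1$, we have

$$f_N=p_N\,\|f_1\|_1\prod_{k<N}\|p_kD_k\psi_{k+1}\|_1 .$$

It therefore suffices to approximate every $p_k$.

Consider Hilbert's metric $d(f,g)=\log\max_{s,s'}\frac{f(s)g(s')}{f(s')g(s)}$. Birkhoff's theorem says that a positive linear map whose image has diameter $\Delta$ contracts this metric by $\tanh(\Delta/4)$. For $f\mapsto fD_k\psi_{k+1}$ we have $\Delta\le2\log C$, so the factor is at most $\lambda=(C-1)/(C+1)$.

Restart the recursion at time $k-w$ from the all-ones vector, which is within distance $\log C$ of $f_{k-w}$. After normalization, the result is within a factor $\exp(\pm\lambda^w\log C)$ of $p_k$. For $k\le w$, use the full recursion. A window $w=O(\log T)$ suffices, so Lemma A.1 applies. ∎

### A.3 Ties Reduce the Rank

**Lemma A.3.** *Let $X=X_1\cdots X_q$ be a product of nonnegative $r\times r$ matrices, and let $0<\theta\le1$. If $\mathrm{sec}(X)\ge\theta\prod_p\mathrm{top}(X_p)$, then $X$ is $\theta/(2(r!)^q)$-tied. The hypothesis holds whenever one factor is $\theta$-tied.*

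*Proof.* Expanding the determinant and using its multiplicativity,

$$\mathrm{top}(X)\le|\det X|+r!\,\mathrm{sec}(X)\le(r!)^q\prod_p\mathrm{top}(X_p)+r!\,\mathrm{sec}(X).$$

This gives the first claim. For the second, compose each of the two best bijections of the tied factor with the best bijections of the other factors. The two composites are distinct, and each has weight at least $\theta\prod_p\mathrm{top}(X_p)$ in $X$. ∎

**Lemma A.4.** *Let $K=r!\,r^{r^2}$. For each $\theta\in(0,1]$ there is a constant $C_0$ with the following property. If $X_1,\dots,X_K$ are $\theta$-tied $r\times r$ matrices, then for some $t\in\{0,\dots,K\}$ and $c\in[r]$,*

$$X_1\cdots X_K\le C_0\,X_1\cdots X_t\,J_c\,X_{t+1}\cdots X_K,$$

*where $J_c$ is the identity with its $c$-th diagonal entry set to zero.*

*Proof.* Let $Z=X_1\cdots X_K$. For each pair with $Z(i,j)>0$, choose a heaviest path from $i$ to $j$. Its weight is at least $r^{-K}Z(i,j)$.

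At each time, the positions of the chosen paths form one of at most $r^{r^2}$ configurations. Some configuration therefore occurs at times $t_0<\dots<t_{r!}$. If it leaves a state $c$ unoccupied, take $t=t_0$. This covers $r=1$, where $Z=0$.

Suppose instead that every state is occupied. Put $Y_p=X_{t_{p-1}+1}\cdots X_{t_p}$. All diagonal entries of $Y_p$ are positive. By Lemma A.3, $Y_p$ is $\theta'$-tied for a constant $\theta'\le1$. Hence there is a permutation $\tau_p\ne\mathrm{id}$ with $\mathrm{wt}_{\tau_p}(Y_p)\ge\theta'\,\mathrm{wt}_{\mathrm{id}}(Y_p)$.

Two of the $r!+1$ prefix composites of the $\tau_p$ agree, so $\tau_v\circ\dots\circ\tau_{u+1}=\mathrm{id}$ for some $u<v$. Each state $c$ thus has a closed detour given by $c_u=c$ and $c_p=\tau_p(c_{p-1})$, ending at $c_v=c$. Define

$$\rho_c=\prod_{p=u+1}^v\frac{Y_p(c_{p-1},c_p)}{Y_p(c,c)},\qquad\text{so that}\qquad\prod_c\rho_c\ge(\theta')^{r!}.$$

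Take a pair $(i,j)$ whose chosen path occupies $c$. The paths from $i$ to $j$ that occupy $c$ at all times $t_p$ have total weight $z\ge r^{-K}Z(i,j)$. Those that follow the detour instead have total weight $\rho_cz\le Z(i,j)$. Hence $\rho_c\le r^K$ for every $c$. It follows that $\rho_c\ge(\theta')^{r!}r^{-Kr}$ for every $c$.

Choose $c$ with $\tau_{u+1}(c)\ne c$, and set $t=t_{u+1}$. For pairs whose chosen path occupies $c$, the detour avoids $c$ at time $t$ and carries a constant fraction of $Z(i,j)$. For the other pairs, the chosen path already does so. ∎

### A.4 From Circuits to Transformers

**Lemma A.5.** *Let $m\le\mathrm{poly}(T)$. Suppose that polynomial-size threshold circuits of depth $D$ compute a fixed-point vector, with $O(\log T)$ bits per entry, from each prefix $o_1,\dots,o_t$. Then efficient Transformers with $D+O(1)$ layers output that vector at position $t$, with any prescribed inverse-polynomial error.*

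*Proof.* The function $\mathrm{ReLU}(2z-\frac12)-\mathrm{ReLU}(2z-\frac32)$ is $0$ for $z\le\frac14$ and $1$ for $z\ge\frac34$. Also, $|\mathrm{GeLU}(\lambda z)/\lambda-\mathrm{ReLU}(z)|\le1/\lambda$. With $\lambda=\mathrm{poly}(T)$, one feed-forward block therefore evaluates a layer of threshold gates and writes the results to fresh coordinates. The margin keeps approximation and rounding errors from accumulating.

Embed the token and its position as one-hot vectors, with a constant coordinate for biases. The first block computes the one-hot vector of $(t,o_t)$. Uniform causal attention then gives the value $1/t$ to each pair $(s,o_s)$ with $s\le t$, and $0$ to all other pairs. Multiplying by $T$ and thresholding recovers the prefix. The remaining blocks evaluate the circuits for all lengths and select the one for length $t$. The readout converts its output bits to numbers. ∎

## B Proofs of the Main Results

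### B.1 Proof of Theorem 4.1

We treat the full product. The other prefixes are handled in parallel in the same way. Write $A(s,t]=A_{s+1}\cdots A_t$.

An *$r$-partition with constant $C\ge1$* consists of times $0=t_0<\dots<t_N\le T$ and, for each $1\le k\le N$, a time $\ell_k\in(t_{k-1},t_k]$ and an $r$-element set $R_k\subseteq[n]$. The matrices

$$B_k=A(t_{k-1},t_k],\qquad U_k=A(t_{k-1},\ell_k]\,[\,\cdot\,,R_k],\qquad V_k=A(\ell_k,t_k]\,[R_k,\cdot\,]$$

must satisfy

$$U_kV_k\le B_k\le C\,U_kV_k.\tag{1}$$

The left inequality is automatic. The partition is *computed* if its times and sets are computed, and all $B_k,U_k,V_k$ and the tail $A(t_N,T]$ are available.

Taking $t_k=\ell_k=k$ gives a computed $n$-partition. A computed $0$-partition solves the problem, since the product is zero if $N\ge1$ and equals the tail if $N=0$. It remains to pass from $r\ge1$ to $r-1$ using constant depth and one round of composition gates of rank $r$. Set

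$$\theta=\min\{\eta,(2rC^2)^{-r}\}.$$

**Step 1: Colors.** Let $\psi_k(i,j)=B_k(i,j)/(U_kV_k)(i,j)$, with value $1$ when both terms vanish. Then $1\le\psi_k\le C$. For each *color* $c\in R_k$, define

$$B_k^c(i,j)=U_k(i,c)\,\psi_k(i,j)\,V_k(c,j).$$

Then $B_k=\sum_cB_k^c$.

A *coloring* $\chi$ of an interval $[a,b]$ of block indices chooses $\chi_k\in R_k$ for each $k$. For $a<b$, give it the weight

$$H(\chi)=V_a(\chi_a,\cdot)\,B_{a+1}^{\chi_{a+1}}\cdots B_{b-1}^{\chi_{b-1}}\,U_b(\cdot,\chi_b).$$

For $a=b$, set $H(\chi)=1$. Replacing $\psi_k$ by $1$ or by $C$ shows that, for $a\le k\le b$,

$$H(\chi|_{[a,k]})H(\chi|_{[k,b]})\le H(\chi)\le C\,H(\chi|_{[a,k]})H(\chi|_{[k,b]}).\tag{2}$$

Let $Q(a,b)=A(\ell_a,\ell_b]\,[R_a,R_b]$. Its $(c,d)$ entry is the sum of $H(\chi)$ over colorings with $\chi_a=c$ and $\chi_b=d$. Summing (2) gives

$$Q(a,k)Q(k,b)\le Q(a,b)\le C\,Q(a,k)Q(k,b).\tag{3}$$

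**Step 2: Accepted intervals.** The matrices $W_k=Q(k,k+1)=V_kU_{k+1}$ are available. By comparing approximate weights, the circuit gives each link $k$ one of two labels.

- *Good*: it has found a $\theta$-dominant bijection $\sigma_k$ of $W_k$.
- *Bad*: $W_k$ is $\theta/2$-tied.

An interval $[a,b]$ is *regular* if all links $a\le k<b$ are good. Composition gates compose the $\sigma_k$ over all regular intervals. This is their only use, and their inputs are as stated in the theorem.

Within a regular interval, use these composites to identify every $R_k$ with $[r]$, so that each $\sigma_k$ is the identity. Let $h_c(k)$ be the weight of the constant coloring $c$ on $[a,k]$. It is positive by (2) and available by Lemma A.2. For $c\ne d$, define

$$x_k(c,d)=\frac{h_c(k)\,W_k(c,d)}{h_d(k+1)},\qquad \mu(c,d)=\sum_{k=a}^{b-1}x_k(c,d).$$

Describe a coloring with $q$ switches by its successive colors $\mathbf d=(d_0,\dots,d_q)$ and its switching links $\mathbf k=(k_1<\dots<k_q)$. Apply (2) at both ends of every switching link. By (2) again, a constant run of color $c$ on $[k,k']$ has weight between $C^{-1}$ and $1$ times $h_c(k')/h_c(k)$, with equality to this ratio for the first run. Hence

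$$C^{-q}\,h_{d_q}(b)\prod_{p=1}^qx_{k_p}(d_{p-1},d_p)\ \le\ H(\chi)\ \le\ C^{2q}\,h_{d_q}(b)\prod_{p=1}^qx_{k_p}(d_{p-1},d_p).\tag{4}$$

The *mass* of a simple directed cycle of at least two colors is the product of $\mu$ along it. Using approximate masses, the circuit accepts or rejects every interval so that the following hold.

- An accepted interval is regular, and all its cycles have mass at most $\theta$.
- A rejected interval is not regular or has a cycle of mass at least $\theta/2$.

Single blocks are accepted.

**Step 3: Products over accepted intervals are available.** Fix an accepted interval $[a,b]$ and states $i,j$. We want

$$Z=(B_a\cdots B_b)(i,j)=\sum_\chi F(\chi),\qquad F(\chi)=(B_a^{\chi_a}\cdots B_b^{\chi_b})(i,j).$$

Here $F(\chi)$ lies between $1$ and $C^2$ times $U_a(i,\chi_a)H(\chi)V_b(\chi_b,j)$.

Erase cycles from the walk $\mathbf d$ in the order in which they close. What remains is a set $E\subseteq[q]$ of at most $r-1$ switches which, in their original order, lead from $d_0$ to $d_q$. The other switches form simple cycles, each of length at most $r$. Therefore

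$$\prod_{p\notin E}\mu(d_{p-1},d_p)\le\min\{1,\theta^{q/r-1}\}.\tag{5}$$

Let $\chi^E$ be the coloring that makes only the switches in $E$, at their original links. It has the same first and last colors as $\chi$. Applying (4) to both colorings gives

$$F(\chi)\le C^{2q+r+1}\,F(\chi^E)\prod_{p\notin E}x_{k_p}(d_{p-1},d_p).\tag{6}$$

Fix $\mathbf d$ and sum over $\mathbf k$. Distinct choices of $(k_p)_{p\in E}$ give distinct colorings $\chi^E$, whose values $F(\chi^E)$ sum to at most $Z$. The sum over the other links is bounded by (5). There are at most $r^{q+1}$ choices of $\mathbf d$. So the colorings with $q$ switches contribute at most

$$r^{q+1}C^{2q+r+1}\theta^{q/r-1}Z\le\frac{rC^{r+1}}{\theta}\,2^{-q}Z .$$

For any prescribed inverse-polynomial relative error, we may thus keep only $q\le q_0=O(\log T)$. Only polynomially many walks $\mathbf d$ remain.

We sample the switching links. For each pair $c\ne d$, compute a number $\xi_k$ within a factor $2$ of $x_k(c,d)/\mu(c,d)$, taking $\xi_k=0$ if $\mu(c,d)=0$. Put $w_k=1+\lceil T\xi_k\rceil$. These integers sum to at most $4T$.

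Let $M$ be the power of two in $[4T,8T)$. Split an initial part of $[M]$ into consecutive segments of lengths $w_k$. A uniform element of $[M]$ selects link $k$ with probability exactly

$$\pi_{cd}(k)=\frac{w_k}{M}\ge\max\left\{\frac1{8T},\frac{x_k(c,d)}{16\,\mu(c,d)}\right\},$$

where $0/0=0$. With the remaining probability it selects no link.

For each retained $\mathbf d$, draw the links $k_p$ independently from $\pi_{d_{p-1}d_p}$. If all are selected and they increase strictly, record $F(\chi)/\prod_p\pi_{d_{p-1}d_p}(k_p)$. Otherwise record zero. The sum of the records over $\mathbf d$ is an unbiased estimate of the truncated sum.

Use the bound $1/(8T)$ for $p\in E$ and the other bound for $p\notin E$. By (5) and (6), each record is at most

$$C^{2q+r+1}(8T)^r\,16^q\,Z\le\mathrm{poly}(T)\,Z.$$

By Hoeffding's inequality, the average of polynomially many independent estimates has the prescribed relative error except with probability $2^{-T^2}$. There are $2^{O(T\log T)}$ inputs and $O(T^2)$ tuples $(a,b,i,j)$. One choice of the random bits therefore works for all of them, and we fix it in the circuit.

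Each sampled $F(\chi)$ is an entry of a product of $q+1=O(\log T)$ matrices, one for each constant run. These matrices are available by Lemma A.2. By Lemma A.1, $Z$ is available at constant additional depth.

**Step 4: Rejected intervals contain ties.** We show that every rejected interval contains a subinterval $[a,b]$, with $a<b$, such that $Q(a,b)$ is $\theta_1$-tied for a constant $\theta_1>0$.

Take its shortest rejected prefix $[a,b]$. Then $[a,b-1]$ is accepted. Put $X=Q(a,b-1)$ and $Y=W_{b-1}$. By (3), it suffices to show that $XY$ is tied with a constant parameter. If link $b-1$ is bad, this follows from Lemma A.3.

Otherwise $[a,b]$ is regular and has a cycle of mass at least $\theta/2$. Keep only the colorings with at most one switch. By (4),

$$Q(a,b)(c,c)\ge h_c(b),\qquad Q(a,b)(c,d)\ge C^{-1}\mu(c,d)\,h_d(b)\quad(c\ne d).$$

Consider the identity and the permutation given by that cycle. Together with (3), their weights show that

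$$\mathrm{sec}(XY)\ge\frac\theta2\,C^{-2r}\prod_ch_c(b).\tag{7}$$

Next we bound $\mathrm{top}(X)$. Let $\mu'$ denote $\mu$ for the accepted interval $[a,b-1]$. By (4),

$$X(c,d)\le h_d(b-1)\sum_{\mathbf d:\,c\to d}C^{2q}\prod_{p=1}^q\mu'(d_{p-1},d_p).$$

For a permutation $\tau$, multiply these bounds over all pairs $(c,\tau(c))$. In each resulting term, the $r$ walks together have equal in-degree and out-degree at every color. If they have $q'$ edges in total, they split into at least $q'/r$ simple cycles. Their $\mu'$-product is then at most $\theta^{q'/r}$. Consequently,

$$\mathrm{top}(X)\le\Big(\sum_{q\ge0}(rC^2\theta^{1/r})^q\Big)^r\prod_ch_c(b-1)\le2^r\prod_ch_c(b-1).$$

Also $\mathrm{top}(Y)=\prod_cY(c,c)$, and $h_c(b-1)Y(c,c)\le h_c(b)$ by (2). So $\mathrm{top}(X)\,\mathrm{top}(Y)\le2^r\prod_ch_c(b)$. Now (7) and Lemma A.3 show that $XY$ is tied with a constant parameter.

**Step 5: The new partition.** A *marker* is a rejected dyadic subinterval of $[1,N]$ all of whose proper dyadic subintervals are accepted. Markers are disjoint, and each is a union of two accepted halves.

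With $K$ from Lemma A.4, end a new block at the right end of every $K$-th marker. Add the remaining old blocks to the tail. The circuit finds these boundaries by counting.

*Availability.* Let $I$ be an interval of old blocks inside one new block or inside the new tail. It contains at most $K$ markers. Removing them leaves at most $K+1$ intervals. Each of these is a union of $O(\log T)$ dyadic intervals that contain no marker and are therefore accepted.

It follows that the maximal accepted dyadic subintervals of $I$ partition it into $O(\log T)$ pieces. They can be identified and listed in order in constant depth. By Step 3 and Lemma A.1, the product over $I$ is available. So are the new block products, the new tail, and the products between the ends of a new block and any old time $\ell_k$ inside it.

*Rank.* By Step 4, a new block contains indices $a_1<b_1<\dots<a_K<b_K$ such that every $Q(a_p,b_p)$ is $\theta_1$-tied. Put $a_{K+1}=b_K$ and

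$$X_p=Q(a_p,b_p)\,Q(b_p,a_{p+1}).$$

By Lemma A.3, the $X_p$ are tied with a constant parameter. Applying (1) at the $2K$ chosen blocks gives

$$B_{a_1}\cdots B_{b_K}\le C^{2K}\,U_{a_1}X_1\cdots X_KV_{b_K}.$$

By Lemma A.4, at the cost of a factor $C_0$ we may delete one color $c$ at one index $k\in\{a_1,\dots,a_{K+1}\}$ on the right side. After this deletion, the matrix product on the right counts only paths that lie in $R_k\setminus\{c\}$ at time $\ell_k$, each at most once.

Multiply both sides by the remaining old blocks of the new block. This shows that the new block satisfies (1) with time $\ell_k$, set $R_k\setminus\{c\}$ and constant $C^{2K}C_0$.

The circuit tests all pairs $(k,c)$ in the new block using the available products, and selects one that satisfies (1) with constant $2C^{2K}C_0$. This gives a computed $(r-1)$-partition. Each of the $n$ stages adds an absolute constant to the depth and keeps the size polynomial. ∎

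### B.2 Proof of Theorem 4.2

**The solvable case.** Round the transition and emission probabilities separately to floats. Preserve zeros, and change each positive entry by a factor within $\exp(\pm T^{-\kappa-3})$. The beliefs change by $O(T^{-\kappa-2})$.

We keep the notation $A_t=PD_t$ for the rounded matrices, with $D_t$ diagonal. The ratio of the smallest positive entry of $P$ to its largest is at least a constant $\rho>0$ independent of $T$. Choose $\eta<\rho^n/(n!)^2$.

We claim that every $\eta$-dominant bijection $\sigma$ of $A(s,t]\,[R,R']$ belongs to $\mathcal M(P)$. For any bijection $\tau$, the number $\mathrm{wt}_\tau$ is the total weight of the path families $(\gamma_i)_{i\in R}$ in which $\gamma_i$ runs from $i$ to $\tau(i)$. Consider only families of positive weight.

Call step $u$ *faulty* if two paths coincide at time $u$, or if $P$ has more than one positive bijection between the positions at times $u-1$ and $u$. A family without faulty steps expresses its bijection as a product of unique matchings.

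Suppose that every family for $\sigma$ has a faulty step. At the first such step $u$, there is a permutation $\pi\ne\mathrm{id}$ of $R$ with

$$P\big(\gamma_i(u-1),\gamma_{\pi(i)}(u)\big)>0\quad\text{for all }i.$$

In the case of a collision, a transposition works. Let the new path $i$ follow $\gamma_i$ through time $u-1$ and $\gamma_{\pi(i)}$ afterwards. The new family realizes $\sigma\circ\pi\ne\sigma$.

The multiset of positions at each time is unchanged. So the emission factors are unchanged, and the weight is multiplied by at least $\rho^n$. The first faulty step is also unchanged, so the reconnection is at most $n!$-to-one. Therefore

$$\rho^n\,\mathrm{wt}_\sigma\le n!\sum_{\tau\ne\sigma}\mathrm{wt}_\tau\le(n!)^2\eta\,\mathrm{wt}_\sigma,$$

contradicting the choice of $\eta$. This proves the claim.

All composition gates in Theorem 4.1 thus multiply elements of $\mathcal M(P)$. If this monoid is solvable, they can be replaced by threshold circuits whose depth depends only on $P$. Normalize row $S_0$ of each prefix product, convert it to fixed point, and apply Lemma A.5.

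**The non-solvable case.** Let $p_{\min}$ be the least positive entry of $P$, and put $\delta=p_{\min}/(25nT)$.

For a unique matching $\sigma:R\to R'$, draw an arc $i\to j$ between distinct points of $R$ when $P(i,\sigma(j))>0$. A directed cycle would give a second positive matching. Hence there is a map $\nu:R\to\{0,\dots,n-1\}$ that strictly increases along arcs. Define diagonal matrices by

$$L_\sigma(i,i)=\delta^{-\nu(i)},\qquad L'_\sigma(\sigma(i),\sigma(i))=\frac{\delta^{\nu(i)}}{P(i,\sigma(i))}\qquad(i\in R),$$

with all other entries zero.

Let $\Pi_\sigma$ be the $0/1$ matrix of $\sigma$. The matrix $L_\sigma PL'_\sigma$ equals $1$ on the matching and is at most $\delta/p_{\min}$ elsewhere. In the maximum row-sum norm,

$$\|L_\sigma PL'_\sigma-\Pi_\sigma\|\le\frac1{25T}.\tag{8}$$

Introduce an observation $(\sigma,\sigma')$ for each pair of unique matchings, with diagonal emission matrix $\zeta L'_\sigma L_{\sigma'}$. Introduce also observations $(\sigma,*)$ with emission matrix $\zeta L'_\sigma$. Choose $\zeta=1/\mathrm{poly}(T)$ so that these probabilities sum to at most $1/2$ in each state. One further observation takes the remaining probability. This defines $O_T$.

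For the observation sequence $(\sigma_1,\sigma_2),\dots,(\sigma_{t-1},\sigma_t),(\sigma_t,*)$, we have

$$L_{\sigma_1}A_{o_1}\cdots A_{o_t}=\zeta^t\prod_{u=1}^tL_{\sigma_u}PL'_{\sigma_u}.$$

Let $g=\sigma_t\circ\dots\circ\sigma_1$. By (8), the product on the right, without $\zeta^t$, is within $e^{1/25}-1<0.05$ of $\Pi_g$. If $S_0$ lies in the domain of $g$, the sequence has positive probability and $\mathbf b_t(g(S_0))>0.9$. An estimate with error $1/3$ therefore identifies $g(S_0)$.

Let $G\subseteq\mathcal M(P)$ be a non-solvable group of permutations of a set $R$. Write each element of $G$ as a fixed nonempty word in unique matchings. Given a word over $G$, a $\mathrm{TC}^0$ circuit can concatenate these words, form the observations above, and pad them to a length $T$ linear in the input length.

Suppose that efficient constant-depth Transformers achieved error $1/3$ for every initial state in $R$. Their outputs at the last unpadded position would determine the product in $G$. Multiplication in $G$ would then be in $\mathrm{TC}^0$, giving $\mathrm{TC}^0=\mathrm{NC}^1$. ∎

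### B.3 Proof of Corollary 4.3

Composition gates of rank at most four are in $\mathrm{TC}^0$, because $S_r$ is solvable for $r\le4$. Theorem 4.1 therefore gives the statement for $4\times4$ matrices. With the rounding of Appendix B.2 and Lemma A.5, it also gives the statement for HMMs with at most four states.

For five states, it remains to handle the round of rank five. Each of its inputs is a dominant bijection of a single matrix $PD_t$. Since

$$\mathrm{wt}_\sigma(PD_t)=\mathrm{wt}_\sigma(P)\det D_t,$$

every such bijection is the unique heaviest permutation of $P$. The composite over an interval is then a power of one fixed permutation, determined by the interval's length, and can be hard-wired. The resulting depth is an absolute constant.

For six states, apply Theorem 4.2 to `Ring6`. ∎
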